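# Worst-Case Optimal Row Corrections of Preconditioners for Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

Robust linear regression leads to a sequence of systems with matrices $A^TGA$. An earlier matrix $A^THA$, corrected in $q$ rows, can serve as a preconditioner. Baryamureeba and Steihaug bound the condition number by $(1+\tau_+)(1+\tau_-)$, where $\tau_+$ and $\tau_-$ measure the outstanding updates and downdates. We assume that both matrices are nonsingular, allow free coefficients in the correction, and determine the best guarantee in terms of $\tau_+,\tau_-$ and $q$ that holds for problems of all sizes. For downdates with a full symmetric coefficient block we find it exactly, for every $q\ge1$. For simultaneous updates and downdates we find it up to an absolute constant, and show that diagonal coefficients attain this order.

## 1. Introduction

Let $y=Ax+\epsilon$ be a linear regression model with $A\in\mathbb R^{m\times n}$ of rank $n$. A robust estimate of $x$ is usually computed by Newton's method or by iteratively reweighted least squares. Each step involves a matrix $A^TGA$, with nonnegative diagonal weights $G$ that depend on the residuals. If an earlier matrix $A^THA$ has been factorized, one can correct it with a few rows of $A$ and use the result as a preconditioner.

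Baryamureeba and Steihaug (2006, Theorem 3.2) analyze this method for weights in $\{0,1\}$. They place the eigenvalues of the preconditioned matrix in $[(1+\tau_-)^{-1},\,1+\tau_+]$, where $\tau_+$ and $\tau_-$ are normalized sums over the rows that remain to be added and removed. We determine how far $q$ corrected rows can improve this guarantee when the coefficients of the correction are free. It is convenient to measure a condition number $\kappa$ by

$$\chi=\frac{(\kappa-1)^2}{4\kappa},\qquad\text{so that}\qquad \kappa+\frac1\kappa=2+4\chi .$$

There are two main results. Both concern the worst case over all $m$ and $n$, with $A^THA$ and $A^TGA$ nonsingular and $q\ge1$.

* For downdates, with a symmetric $q\times q$ block of coefficients, the best possible guarantee is exactly
$$\chi=\max_{a+b=\tau_-,\ a,b>0}\ \frac{q\,a^3b}{(qa+b+ab)^2}$$
(Theorem 3.5). This covers corrections of the constant preconditioner $A^TA$ when the weights are at most one.
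* For updates and downdates together, the best possible guarantee for $\chi$ is within an absolute constant factor of
$$\Theta=\frac{\tau_+^2}{q(1+\tau_+)}+\frac{\sigma^2}{q+\sigma},\qquad \sigma=\Big(1+\frac{\tau_+}{q}\Big)\tau_- \tag{1}$$
(Theorem 3.7). This holds both for full blocks and for diagonal coefficients.

Section 2 defines the problem. Section 3 reviews earlier work and contains the theorems and proofs. Section 4 comments on computation, and Section 5 concludes.

We write $A_{j\cdot}$ for the $j$th row of $A$, and $\|\cdot\|$ for the Euclidean and spectral norms. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X^+$ is the pseudoinverse. The coefficient of $t^k$ in a polynomial $\Phi$ is $[t^k]\Phi$.

## 2. Problem Formulation

Let $G,H$ be nonnegative diagonal matrices such that $B=A^THA$ and $C=A^TGA$ are nonsingular. With minima and positive parts taken entrywise, put

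$$N=A^T\min(G,H)A,\qquad U=A^T(G-H)_+A,\qquad D=A^T(H-G)_+A .$$

Then $B=N+D$ and $C=N+U$. We say that the problem has *type* $(\tau_+,\tau_-)$ if

$$\operatorname{tr}(B^{-1}U)\le\tau_+,\qquad \operatorname{tr}(C^{-1}D)\le\tau_- . \tag{2}$$

Let $Q$ be a set of at most $q$ row indices, and let $\bar A$ consist of these rows. A *$q$-row correction* is a positive definite matrix

$$P=A^TKA=B+\bar A^T\Delta\bar A,\qquad \Delta=\Delta^T. \tag{3}$$

It is *diagonal* if $\Delta$ is diagonal. We do not require $K$ itself to be semidefinite. Let $\kappa(P)$ be the ratio of the extreme eigenvalues of $P^{-1}C$, and let $\chi(P)$ be the corresponding value of $\chi$. Define

$$\chi^*(q,\tau_+,\tau_-)=\sup\ \inf_P\ \chi(P).$$

The supremum is over all problems of type $(\tau_+,\tau_-)$, of any size, and the infimum is over their $q$-row corrections. Restricting to diagonal corrections defines $\chi^*_{\rm diag}\ge\chi^*$. Nothing changes if $A$ is multiplied on the right by a nonsingular matrix, so we may assume $C=I$ when convenient.

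From (2) we get $C\preceq(1+\tau_+)B$ and $B\preceq(1+\tau_-)C$. Hence

$$\kappa(B)\le(1+\tau_+)(1+\tau_-). \tag{4}$$

Baryamureeba and Steihaug copy the new weights, setting $K_{jj}=G_{jj}$ for $j\in Q$. Their estimate is (4), with their $K$ in the role of $H$ and with the admissible values $\tau_+=\|B^{-1}\|\operatorname{tr}U$ and $\tau_-=\|C^{-1}\|\operatorname{tr}D$. Our upper bounds therefore apply with their quantities as well.

Copying weights cannot improve (4) in the worst case, whatever $q$ is. Take $N=I_2$, and split each of $U=\operatorname{diag}(\tau_+,0)$ and $D=\operatorname{diag}(0,\tau_-)$ into $L$ equal rows. After any $q$ weights are copied, the condition number still tends to the right side of (4) as $L\to\infty$. This is why we let $\Delta$ vary.

## 3. Preconditioner

Baryamureeba et al. (1999) bound the spectrum of row-corrected preconditioners by ratios of weights. Bellavia et al. (2015) treat related corrections for KKT systems, and Avron et al. (2009) analyze the spectrum after rows are added or dropped.

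The closest quantitative results come from the sparsification method of Batson et al. (2012). For updates alone, condition numbers of order $1+\tau_+/q$ follow from the work of Kolla et al. (2010), Cohen et al. (2016) and Jambulapati et al. (2023). Chkifa et al. (2026) give dimension-free frame bounds with explicit constants. The theorem of Cohen et al. also yields upper bounds for downdates, with unspecified constants, and we use it for the diagonal part of Theorem 3.7. To our knowledge, neither the exact value for downdates nor the matching bounds (1) have been given before.

### 3.1 Choice of the Coefficient Block

Let $V(Q)$ be the null space of $\bar A$. A symmetric matrix $P$ has the form (3) exactly when $Pv=Bv$ for all $v\in V(Q)$. If $V(Q)=\{0\}$, we can take $P=C$.

Part (a) of the next lemma is a form of the extension theorem of Krein (1947); see also Davis et al. (1982). Part (b) is the Kantorovich inequality. Conditioning under a single such equation is familiar from quasi-Newton methods (Oren and Spedicato, 1976).

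**Lemma 3.1** *Fix $Q$ with $V=V(Q)\ne\{0\}$.*

*(a) Let $0<\ell\le h$. A correction on $Q$ with $\ell C\preceq P\preceq hC$ exists if and only if*
$$v^T(B-\ell C)C^{-1}(hC-B)v\ge0\quad\text{for all }v\in V. \tag{5}$$

*(b) Every correction on $Q$ satisfies, for every nonzero $v\in V$,*
$$\chi(P)\ge\frac{(v^TCv)(v^TBC^{-1}Bv)}{(v^TBv)^2}-1. \tag{6}$$

*(c) Let $C=I$ and $\chi_0\ge0$. Suppose that $\operatorname{tr}(YB^2)\le(1+\chi_0)(\operatorname{tr}YB)^2$ for every $Y\succeq0$ of trace one with range in $V$. Then some correction on $Q$ has $\chi(P)\le\chi_0$.*

**Proof:** Assume $C=I$.

(a) Necessity follows from $(P-\ell I)(hI-P)\succeq0$ and $Pv=Bv$. Conversely, let the columns of $Z$ be a basis of $V$, and put $W=B-\ell I$. Condition (5) reads $Z^TW^2Z\preceq(h-\ell)Z^TWZ$. If $h=\ell$, then $WZ=0$ and $P=\ell I$ works. Otherwise $Z^TWZ\succeq0$, and its null space lies in that of $WZ$. Therefore

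$$P=\ell I+WZ(Z^TWZ)^+Z^TW \tag{7}$$

satisfies $PZ=BZ$. The same inequality gives $0\preceq P-\ell I\preceq(h-\ell)I$.

(b) Let $\ell,h$ be the extreme eigenvalues of $P$. By (5),
$$(h+\ell)\,v^TBv\ge\|Bv\|^2+h\ell\|v\|^2\ge2\sqrt{h\ell}\,\|Bv\|\,\|v\|.$$
Now use $(h+\ell)^2/(4h\ell)=1+\chi(P)$.

(c) Consider
$$\operatorname{tr}(YB^2)-(1+\chi_0)\big(2\lambda\operatorname{tr}(YB)-\lambda^2\big),\qquad \lambda\in[\lambda_{\min}(B),\lambda_{\max}(B)].$$
This function is affine in $Y$ and convex in $\lambda$, and it is nonpositive at $\lambda=\operatorname{tr}(YB)$. By the minimax theorem, a single $\lambda>0$ makes it nonpositive for all $Y$. Taking $Y=vv^T$ gives (5), with $\ell,h$ the roots of $t^2-2(1+\chi_0)\lambda t+(1+\chi_0)\lambda^2$. These roots are real and positive, and $(h+\ell)^2/(4h\ell)=1+\chi_0$. ∎

### 3.2 Choice of the Index Set

By (5), we need rows whose null space makes a given quadratic form nonnegative. We select them by the interlacing method of Marcus et al. (2015), in the form that Ravichandran (2020) used for principal submatrices. Cai et al. (2024) apply the method to column subset selection.

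**Lemma 3.2** *Let $S=\sum_j s_jA_{j\cdot}^TA_{j\cdot}$ with $s_j\ge0$, and let $q\ge0$.*

*(a) Let $\beta_1,\dots,\beta_r$ be the positive eigenvalues of $S$, and let $F$ be a real polynomial with $F(0)\ge0$. Suppose that $\Phi(t)=\prod_i\big(t+F(\beta_i)/\beta_i\big)$ has $[t^k]\Phi\ge0$ for all $k\ge q$. Then some $Q$ with $|Q|\le q$ satisfies $v^TF(S)v\ge0$ on $V(Q)$.*

*(b) Let $Z$ be positive definite with $\operatorname{tr}(Z^{-1}S)\le\tau$. Then some $Q$ with $|Q|\le q$ satisfies $v^TSv\le\frac{\tau}{q+1}\,v^TZv$ on $V(Q)$.*

**Proof:** We first prove a claim by induction on $q$. Let nonzero vectors $w_j\in\mathbb R^r$ satisfy $\sum_j w_jw_j^T=I$. Let $X$ be symmetric with characteristic polynomial $p$, let $q<r$, and let $R$ be the largest root of $p^{(q)}$. The claim is that $z^TXz\le R\|z\|^2$ on the orthogonal complement of some $q$ of the vectors.

This is clear for $q=0$. For $q\ge1$, the compression of $X$ to $w_j^\perp$ has characteristic polynomial
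$$p_j(t)=p(t)\,w_j^T(tI-X)^{-1}w_j/\|w_j\|^2 .$$
Thus $\sum_j\|w_j\|^2p_j^{(q-1)}=p^{(q)}$. Each $p_j$ interlaces $p$, and differentiation preserves interlacing. So all roots of $p_j^{(q-1)}$ except the largest are at most the second largest root of $p^{(q-1)}$, which is at most $R$.

If every $p_j^{(q-1)}$ had a root above $R$, they would all be negative just to the right of $R$. But $p^{(q)}$ is positive there. Hence some $p_j^{(q-1)}$ has no root above $R$. Select this $w_j$, project the other vectors onto $w_j^\perp$, discard zero vectors, and apply the induction hypothesis. The claim follows.

(a) If $q\ge r$, choose rows that span the range of $S$. Otherwise apply the claim on that range, with $w_j=\sqrt{s_j}\,S^{-1/2}A_{j\cdot}^T$ and $X=-S^{-1}F(S)$. Here $p=\Phi$, so $R\le0$. Write $v\in V(Q)$ as $v_0+S^{-1/2}z$, with $Sv_0=0$ and $z$ in the range of $S$. Then $z$ is orthogonal to the selected $w_j$, and
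$$v^TF(S)v=F(0)\|v_0\|^2-z^TXz\ge0 .$$

(b) Assume $Z=I$ and take $F(\beta)=\xi-\beta$ with $\xi=\tau/(q+1)$. By (a), it suffices to show that $[t^k]\prod_i(\xi+(t-1)\beta_i)\ge0$ for $k\ge q$.

Minimize this coefficient over nonnegative $\beta_i$ with a fixed sum, and take a minimizer with the fewest nonzero entries. When $\beta_i+\beta_j$ and the other entries are fixed, the coefficient is affine in $\beta_i\beta_j$. If two nonzero entries differed, this affine function would be constant, and one entry could be made zero. So there are $d$ nonzero entries with a common value $\beta\le\tau/d$. The coefficient vanishes if $d<k$, and otherwise equals $\binom dk\xi^{r-d}\beta^k(\xi-\beta)^{d-k}$. This is nonnegative, since $d>k$ implies $\beta\le\xi$. ∎

### 3.3 Test Problems

The lower bounds use the vectors

$$w_j=\big(\sqrt a\,e_0+\sqrt b\,e_j\big)/\sqrt r,\qquad j=1,\dots,r, \tag{8}$$

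where $e_0,\dots,e_r$ is the standard basis of $\mathbb R^{r+1}$. Such vectors are a standard hard case in column subset selection (Boutsidis et al., 2014).

**Lemma 3.3** *Let $q\ge1$, $a,b>0$ and $\tau_\pm\ge0$, and let $\sigma$ be as in (1). Then*

$$\chi^*(q,0,a+b)\ge\frac{qa^3b}{(qa+b+ab)^2},\qquad \chi^*(q,a+b,0)\ge\frac{qa^3b}{(qa+b)^2(1+a)}, \tag{9}$$

$$\chi^*(q,\tau_+,\tau_-)\ge\frac{\sigma^2}{256(q+\sigma)}. \tag{10}$$

*These bounds hold even if the entries of $G$ and $H$ are restricted to $\{0,1\}$.*

**Proof:** For (9), take $r,L>q$ and regard $\mathbb R^n$ as $L$ copies of $\mathbb R^{r+1}$. Let $A$ consist of the rows of $I_n$, with weight one in both $G$ and $H$, and the $r$ rows $L^{-1/2}(w_j^T,\dots,w_j^T)$. The outer products of the latter rows sum to a matrix $S$ with

$$\operatorname{tr}S=a+b,\qquad \|S-a\,ee^T\|\le\sqrt{ab/r}+b/r,\qquad e=L^{-1/2}(e_0^T,\dots,e_0^T)^T .$$

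If these rows are downdates, then $(B,C)=(I+S,I)$. If they are updates, then $(B,C)=(I,I+S)$.

Given $Q$, choose a $q$-element set $J\subset\{1,\dots,r\}$ that contains the indices of the selected rows of the second kind. Choose also $L-q$ copies in which no identity row is selected. Let $v$ equal $\sqrt b\,e_0-\sqrt a\sum_{j\in J}e_j$ in these copies and zero in the others. Then $v\in V(Q)$ and
$$(e^Tv)^2/\|v\|^2=(1-q/L)\,\nu,\qquad \nu=b/(qa+b).$$
As $r,L\to\infty$, the right side of (6) converges uniformly in $Q$. The limit is $\nu(1-\nu)a^2/(1+\nu a)^2$ for downdates and $\nu(1-\nu)a^2/(1+a)$ for updates. These are the two expressions in (9).

For (10), put
$$r=2q,\qquad u=\tau_+/r,\qquad a=\tau_-/2,\qquad b=\min\{r,(1+u)\tau_-/2\}.$$
Take the common rows $e_0,\dots,e_r$, the update rows $\sqrt u\,e_1,\dots,\sqrt u\,e_r$, and the downdate rows (8). Then $\operatorname{tr}(B^{-1}U)\le ru=\tau_+$ and $\operatorname{tr}(C^{-1}D)=a+b/(1+u)\le\tau_-$.

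Given $Q$, there are $q$ indices $j\ge1$ such that no selected row involves $e_j$. Let $v$ be the sum of these $e_j$. Then $v\in V(Q)$, $Cv=(1+u)v$, and $Bv=(1+b/r)v+\frac12\sqrt{ab}\,e_0$. By (6),

$$\chi(P)\ge\frac{(1+u)ab}{4q(1+b/r)^2}\ge\frac{(1+u)ab}{16q}.$$

Since $(1+u)a\ge\sigma/4$ and $b\ge\min\{q,\sigma\}/4$, this proves (10). ∎

### 3.4 Downdates

We now show that the first family in Lemma 3.3 is exactly extremal. The main step is an inequality for the coefficients that occur in Lemma 3.2(a).

For $\gamma\ge\delta>0$ and $\beta>0$, put

$$c=\gamma-\delta,\quad \omega=\gamma\delta,\quad F(\beta)=(\delta+\beta)(\gamma-\beta),\quad g(\beta)=-\frac{F(\beta)}{\beta}=\beta-c-\frac\omega\beta . \tag{11}$$

The function $g$ is concave, with $g'>1$ and $g(\gamma)=0$.

**Lemma 3.4** *Let $q\ge1$ and $\tau>0$ satisfy*

$$g(a)(\tau-a)\le q\omega\quad\text{for }\gamma<a\le\tau, \tag{12}$$

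$$\tau\le2\gamma+(q-1)c. \tag{13}$$

*Let $\beta_1,\dots,\beta_r>0$ have sum at most $\tau$, and let $\Phi(t)=\prod_i(t-g(\beta_i))$. Then $[t^k]\Phi\ge0$ for all $k\ge q$.*

**Proof:** For $k\ge1$ define $T_k=\tau-(q-k)_+c$. Then $T_1\le2\gamma$, and $T_k-c\le T_{k-1}$ for $k\ge2$. We first show that

$$g(a)(T_k-a)\le k\omega\quad\text{for }\gamma<a\le T_k. \tag{14}$$

If $k\ge q$, or if $cg(a)\ge\omega$, this follows from (12). Suppose that $k<q$ and $cg(a)<\omega$. Since $T_k\le2\gamma+(k-1)c$, it suffices to show $g(a)(\gamma-z)\le\omega$, where $z=a-\gamma$. If $z\ge\delta$, then $\gamma-z\le c$ and we are done. If $z<\delta$, then
$$g(a)(\gamma-z)=z(1+\delta/a)(\gamma-z)\le z(\gamma+\delta-z)=\omega-(\gamma-z)(\delta-z)\le\omega .$$
This proves (14).

We now prove, by induction on $r$ and for all $k\ge1$ simultaneously, that $\sum_i\beta_i\le T_k$ implies $[t^k]\Phi\ge0$. If no $\beta_i$ exceeds $\gamma$, all coefficients of $\Phi$ are nonnegative. Two cases remain.

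*Case 1: at least two entries, say $\beta_1$ and $\beta_2$, exceed $\gamma$.* Then $k\ge2$, because $T_1\le2\gamma$. Define $\beta'$ by $g(\beta')=g(\beta_1)+g(\beta_2)$. Since $g'>1$,
$$\beta'\le\beta_1+g(\beta_2)\le\beta_1+\beta_2-c.$$
With $\Psi=\prod_{i\ge3}(t-g(\beta_i))$ we have
$$[t^k]\Phi=[t^{k-1}]\big((t-g(\beta'))\Psi\big)+g(\beta_1)g(\beta_2)\,[t^k]\Psi .$$
The list $\beta',\beta_3,\dots,\beta_r$ has sum at most $T_k-c\le T_{k-1}$. So both terms are nonnegative by induction.

*Case 2: only $a=\beta_1$ exceeds $\gamma$.* Let $b=\sum_{i\ge2}\beta_i$ and $\Psi=\prod_{i\ge2}(t-g(\beta_i))=\sum_i\psi_it^i$. All $\psi_i$ are nonnegative, and
$$[t^k]\Phi=\psi_{k-1}-g(a)\psi_k .$$
By (14), $g(a)b\le k\omega$. The case $b=0$ is trivial, so let $b>0$.

Suppose that $k=1$. Then $a+b\le2\gamma$, so $b<\gamma$. Concavity of $F$ gives
$$\frac{\psi_1}{\psi_0}=\sum_{j\ge2}\frac{\beta_j}{F(\beta_j)}\le\frac{b}{\min\{\omega,F(b)\}} .$$
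We know that $g(a)b\le\omega$. Also $g(a)+g(b)\le2g\big(\frac{a+b}2\big)\le0$, which means $g(a)b\le F(b)$. Hence $g(a)\psi_1\le\psi_0$.

Suppose that $k\ge2$, and put $\Psi_j=\Psi/(t-g(\beta_j))$. The identity $\beta_j(t-g(\beta_j))-\omega=\beta_j(t+c-\beta_j)$ gives

$$b\Psi-\omega\Psi'=\sum_{j\ge2}\beta_j\,(t+c-\beta_j)\,\Psi_j . \tag{15}$$

We claim that each term on the right has a nonnegative coefficient of $t^{k-1}$. This is clear if $\beta_j\le c$. If $\beta_j>c$, define $\beta'$ by $g(\beta')=\beta_j-c$. Then $\beta'>\gamma$, and so $\beta'=\beta_j+\omega/\beta'<\beta_j+\delta$. The polynomial $(t+c-\beta_j)\Psi_j$ therefore belongs to a list of $r-1$ numbers with sum less than
$$b+\delta\le T_k-\gamma+\delta\le T_{k-1},$$
and the induction hypothesis applies. Now (15) gives $k\omega\psi_k\le b\psi_{k-1}$. Together with $g(a)b\le k\omega$, this yields $g(a)\psi_k\le\psi_{k-1}$. ∎

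**Theorem 3.5** *For every integer $q\ge1$ and every $\tau>0$,*

$$\chi^*(q,0,\tau)=\max_{a+b=\tau,\ a,b>0}\ \frac{q\,a^3b}{(qa+b+ab)^2}. \tag{16}$$

*Every problem of type $(0,\tau)$ has a $q$-row correction with $\chi(P)$ at most this value. No smaller value has this property, even for weights in $\{0,1\}$.*

**Proof:** The lower bound is (9). For the upper bound we construct an interval $[\ell,h]$ from a maximizer and then verify the hypotheses of Lemma 3.4.

*The interval.* Put $b=\tau-a$ and $\mu=\mu(a)=(q/b+1/a)^{-1}$. The expression in (16) equals
$$\varphi(a,\mu)=\frac{\mu(a-\mu)}{(1+\mu)^2}.$$
It tends to zero at both ends of $(0,\tau)$. Fix a maximizer $a$ and define
$$c=\frac{2\mu(1+a)}{1+\mu},\qquad p=a-c,\qquad \omega=\mu p .$$
Since $\mu<a$, we have $c\ge2\mu$. The partial derivatives of $\varphi$ with respect to $a$ and $\mu$ are $\mu/(1+\mu)^2$ and $p/(1+\mu)^2$. Stationarity therefore gives $\mu+p\mu'(a)=0$.

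If $\mu'(a)$ were positive, some larger $a$ would give the same $\mu$, because $\mu\to0$ as $a\to\tau$. That point would have a larger value of $\varphi$. Hence $\mu'(a)<0$ and $p>0$. Since $\mu'=-\mu^2(q/b^2-1/a^2)$, we obtain

$$\frac1\mu=\frac qb+\frac1a,\qquad \frac1\omega=\frac q{b^2}-\frac1{a^2},\qquad p=\frac\omega\mu=a-c,\qquad c\ge2\mu . \tag{17}$$

Define $\gamma>\delta>0$ by $\gamma-\delta=c$ and $\gamma\delta=\omega$. Put $h=1+\gamma$ and $\ell=1-\delta$. Then
$$h\ell=1+c-\omega=1+2\mu+\mu a,\qquad h+\ell=2+c=\frac{2h\ell}{1+\mu}.$$
Thus $\ell>0$, and

$$\frac{(h-\ell)^2}{4h\ell}=\frac{h\ell}{(1+\mu)^2}-1=\varphi(a,\mu). \tag{18}$$

*Condition (12).* The function $z\mapsto g(z)-q\omega/(\tau-z)$ is concave on $(0,\tau)$. By (17),
$$g(a)=\omega/\mu-\omega/a=q\omega/b,\qquad g'(a)=1+\omega/a^2=q\omega/b^2 .$$
So the function and its derivative vanish at $z=a$. It is therefore nonpositive, which gives (12).

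*Condition (13).* Since $2\gamma=c+\sqrt{c^2+4\omega}$, this condition reads
$$p+b\le(q-1)c+\sqrt{c^2+4\omega}.$$
As $c\ge2\mu$, it suffices to show that $\Lambda=p+b-2(q-1)\mu$ satisfies $\Lambda^2\le4\mu^2+4\omega$. This inequality and (17) are homogeneous, with $\omega$ of degree two. We use only (17), so we may scale to $b=1$.

Put $\rho=1/a$ and $s=\rho(1+\rho)$. Then $1/\mu=q+\rho$ and $1/\mu-1/\omega=s$. Consequently
$$p=1+s\omega,\qquad \mu/\omega=1-s\mu,\qquad \Lambda=s\omega+2(1+\rho)\mu .$$
Moreover $s\omega+2\mu\le p-1+c=1/\rho-1$. It follows that
$$0<\Lambda-2\mu=\rho\omega\,(3+\rho-2s\mu),\qquad \Lambda+2\mu\le\rho^{-1}(1-\rho+2s\mu).$$
The two expressions in parentheses have sum $4$, so their product is at most $4$. Hence $\Lambda^2-4\mu^2\le4\omega$, and (13) holds.

*The correction.* Take a problem of type $(0,\tau)$ with $C=I$. Then $B=I+D$ with $\operatorname{tr}D\le\tau$, and $(B-\ell I)(hI-B)=F(D)$. Lemmas 3.4 and 3.2(a) give a set $Q$ of at most $q$ rows for which (5) holds. Lemma 3.1(a) gives a correction with $\ell I\preceq P\preceq hI$, and (18) completes the proof. ∎

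Let $\kappa^*$ be the condition number that corresponds to (16). We note four consequences.

(i) The value (16) is at most $\max ab/q=\tau^2/(4q)$, so $\kappa^*\le2+\tau^2/q$. The choice $a=b$ shows that $\chi^*\sim\tau^2/(4q)$ when $q\to\infty$ and $\tau=o(q)$.

(ii) For fixed $a$, the maximum of $\varphi(a,\mu)$ over $\mu$ is $a^2/(4(1+a))$, which corresponds to $\kappa=1+a$. Since $a<\tau$, we get $\kappa^*<1+\tau$. So (4) is strictly improved for every $q\ge1$.

(iii) That maximum is reached at $b=qa/(1+a)<q$. For $\tau>q$, taking $a=\tau-q$ in (9) gives $\kappa^*\ge1+\tau-q$. A few downdates can therefore be almost useless, however they are chosen and weighted. This is consistent with the small gains in the experiments of Baryamureeba and Steihaug.

(iv) If $H=I$ and $0\le G_{jj}\le1$, the theorem applies with $\tau=\sum_j(1-G_{jj})A_{j\cdot}C^{-1}A_{j\cdot}^T$. This includes the Huber, Talwar, Fair and logistic weights in their usual normalization, provided that $C$ is nonsingular.

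### 3.5 Updates and Downdates

We begin with an explicit bound.

**Theorem 3.6** *Let $q=q_++q_-$ with integers $q_\pm\ge0$, and put $\xi=\tau_+/(q_++1)$. Every problem of type $(\tau_+,\tau_-)$ has a $q$-row correction with*

$$\sqrt{\chi(P)}\le\sqrt\xi+\min\Big\{\frac{(1+\xi)\tau_-}{\sqrt{q_-+1}},\ \sqrt{(1+\xi)\tau_-}\Big\}. \tag{19}$$

*Moreover, $\chi^*(q,\tau,0)\sim\tau/q$ as $\min\{q,\tau\}\to\infty$.*

**Proof:** Let $C=I$. Apply Lemma 3.2(b) to $(S,Z)=(U,B)$ with $q_+$ rows, and to $(D,I)$ with $q_-$ rows. Let $Q$ be the union of the two sets. We may assume $V(Q)\ne\{0\}$. For $Y$ as in Lemma 3.1(c), write $\langle X\rangle=\operatorname{tr}(YX)$. Then
$$\langle U\rangle\le\xi\langle B\rangle,\qquad \langle D\rangle\le\frac{\tau_-}{q_-+1},\qquad 1=\langle N\rangle+\langle U\rangle\le(1+\xi)\langle B\rangle .$$

The quantity $d(X)=(\langle X^2\rangle-\langle X\rangle^2)^{1/2}$ is the Frobenius norm of $(X-\langle X\rangle I)Y^{1/2}$. Hence $d(B)\le d(N)+d(D)$. From $N^2\preceq N$ and $D^2\preceq\tau_-D$ we get
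$$d(N)^2\le\langle N\rangle\langle U\rangle\le\xi\langle B\rangle^2,\qquad d(D)^2\le\tau_-\min\Big\{\frac{\tau_-}{q_-+1},\langle B\rangle\Big\}.$$
So $d(B)/\langle B\rangle$ is at most the right side of (19), and Lemma 3.1(c) applies.

In particular, $\chi^*(q,\tau,0)\le\tau/(q+1)$. For the matching lower bound, use (9) with $a=\tau(1/\tau+1/q)^{1/2}$ and $b=\tau-a$. Then $a\to\infty$, $b/\tau\to1$ and $qa/b\to\infty$. ∎

For diagonal corrections we use the row selection theorem of Cohen et al. (2016). Let $S=\sum_jw_jw_j^T$, $k\ge1$ and $0<\varepsilon<1/2$. The theorem gives nonnegative weights $s_j$, of which $O(k/\varepsilon^2)$ are nonzero, such that $\tilde S=\sum_js_jw_jw_j^T$ satisfies $\|\tilde S-S\|\le\varepsilon(\|S\|+\operatorname{tr}S/k)$.

Take $k=\operatorname{tr}S/\|S\|$, and use $\tilde S=0$ if $S=0$ or if the number of terms allowed would require $\varepsilon\ge1/2$. Then, with an absolute constant $c_0\ge1$, at most $q/2$ nonzero weights suffice for

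$$\|\tilde S-S\|^2\le c_0\,\|S\|\operatorname{tr}S\,/\,q . \tag{20}$$

**Theorem 3.7** *There is an absolute constant $c_1$ such that, for all $q\ge1$ and $\tau_+,\tau_-\ge0$, with $\Theta$ defined by (1),*

$$\Theta/272\le\chi^*(q,\tau_+,\tau_-)\le\chi^*_{\rm diag}(q,\tau_+,\tau_-)\le c_1\Theta .$$

*The lower bound holds even for weights in $\{0,1\}$.*

**Proof:** The second bound in (9), with $a=b=\tau_+/2$, gives $\chi^*\ge\tau_+^2/(16q(1+\tau_+))$. Combining this with (10) gives the lower bound.

For the upper bound, let $0<s\le1$ and $0\le\theta\le1$, and consider
$$P_0=N+sU+\theta D=B+sU-(1-\theta)D .$$
It satisfies $sC\preceq P_0\preceq(1+\theta\tau_-)C$. Put
$$S_+=sP_0^{-1/2}UP_0^{-1/2},\qquad S_-=(1-\theta)P_0^{-1/2}DP_0^{-1/2}.$$
Applying (20) to the rows that make up $S_+$ and $S_-$ gives a matrix $P$ of the form (3), with $\Delta$ diagonal, such that
$$(1-\eta)P_0\preceq P\preceq(1+\eta)P_0,\qquad \eta^2\le\frac{2c_0}{q}\big(\|S_+\|\operatorname{tr}S_++\|S_-\|\operatorname{tr}S_-\big).$$
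We have $\|S_+\|\le1$, $\theta\|S_-\|\le1$ and $\operatorname{tr}S_-\le(1-\theta)\tau_-/s$. Since $1-1/\lambda\le\lambda-1$ for $\lambda>0$, we also have
$$\operatorname{tr}S_+-\operatorname{tr}S_-=\operatorname{tr}(I-P_0^{-1}B)\le\operatorname{tr}(B^{-1}P_0-I)\le s\tau_+ .$$

Suppose first that $\Theta\le1/(40c_0)$. Then $\sigma\le q$, and hence $\min\{\tau_+,\tau_+^2\}+\tau_-^2\le2q\Theta$. Take $s=1$ and $\theta=0$, so that $P_0=C$. With $T=\tau_++\tau_-$,
$$\|S_+\|\operatorname{tr}S_+\le\min\{T,T^2\}\le4\min\{\tau_+,\tau_+^2\}+4\tau_-^2,\qquad \|S_-\|\operatorname{tr}S_-\le\tau_-^2 .$$
Thus $\eta^2\le20c_0\Theta\le1/2$, and $\chi(P)\le\eta^2/(1-\eta^2)\le40c_0\Theta$.

Suppose next that $\Theta>1/(40c_0)$. Take
$$s=\frac1{16c_0(1+\tau_+/q)},\qquad \theta=\min\Big\{1,\frac{32c_0\tau_-}{sq}\Big\},$$
except that $\theta=1$ if $\tau_-=0$. Then
$$\eta^2\le\frac{2c_0}{q}\Big(s\tau_++\frac{2(1-\theta)\tau_-}{s\theta}\Big)\le\frac14 .$$
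Therefore
$$\kappa(P)\le\frac{3(1+\theta\tau_-)}{s}=O\Big(1+\frac{\tau_+}q+\min\Big\{\sigma,\frac{\sigma^2}q\Big\}\Big)=O(1+\Theta)=O(\Theta),$$
with absolute implied constants. Finally, $\chi(P)\le\kappa(P)/4$. ∎

For $\tau_+\ge\tau_-\ge1$, the bound (4) has order $\tau_+\tau_-$. Theorem 3.7 replaces it by the orders in Table 1.

**Table 1:** Worst-case condition number of the best $q$-row correction, up to absolute constants, for $\tau_+\ge\tau_-\ge1$.

| Number of rows | Condition number |
|---|---|
| $1\le q\le\sqrt{\tau_+\tau_-}$ | $\tau_+\tau_-/q$ |
| $\sqrt{\tau_+\tau_-}\le q\le\tau_+$ | $\tau_+/q+(\tau_+\tau_-)^2/q^3$ |
| $q\ge\tau_+$ | $1+\tau_-^2/q$ |

Unlike (4), the optimal bound is not the product of the bounds for updates and for downdates. For example, let $\tau_+=T^3$, $\tau_-=T$ and $q=T^2$. Updates alone give order $T$ and downdates alone give order $1$, but together they give order $T^2$.

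## 4. Implementation Details

Once $Q$ and $\Delta$ are known, the old factorization of $B$ is used through the Sherman–Morrison–Woodbury formula
$$P^{-1}=B^{-1}-B^{-1}\bar A^T\Delta\,(I+\bar AB^{-1}\bar A^T\Delta)^{-1}\bar AB^{-1}.$$
The inner matrix has order at most $q$ and is in general dense even when $\Delta$ is diagonal. A full block thus has the same order of cost per conjugate gradient iteration as a diagonal one.

The correction in Theorem 3.5 is constructive. A scalar maximization gives $\ell$ and $h$. The proof of Lemma 3.2 then selects the rows one at a time by comparing largest roots, and (7) gives $P$. These steps use dense computations with $C$ and, as they stand, cost more than a new factorization. We make no claim about setup time and report no numerical experiments.

## 5. Conclusion

We have determined how much $q$ freely weighted rows can improve the bound $(1+\tau_+)(1+\tau_-)$ in the worst case. For downdates with a symmetric block, the answer is the exact formula (16). For updates with a symmetric block, $\chi^*$ is asymptotic to $\tau_+/q$ as $q$ and $\tau_+$ grow. In general the order is (1), and diagonal corrections attain it. The exact constants in the mixed case and for diagonal corrections remain open, as does an inexpensive construction.
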